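# The Head-Count Threshold for the Effective Theory of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a pre-normalized Transformer of width $n$, with $H$ heads of size $C=n/H$, the usual $1/\sqrt C$ attention, and a smooth activation. Scale it with the exponent $s$ that interpolates between the neural-tangent ($s=0$) and maximal-update ($s=1$) strategies. Its frozen-kernel description has been expected to hold up to corrections of order $n^{s-1}$. We show that, for fixed depth, data and number of SGD steps, the controlling quantity is instead $\gamma^2=n^s/H$. When $\gamma$ is bounded, training is stable, and attention scores, features and the tangent kernel move by $O(\gamma)$. Conversely, for Gaussian initialization, $s<1$, $H\to\infty$ and $C\gg\log n$, one step on one example moves the first block's scores by order $\gamma$ and the final features by order $\min(1,\gamma)$. On the line $H\asymp n^s$ with $0<s<1$, the network therefore learns features stably, although its bulk weight matrices move by $o(1)$ in operator norm.

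# I. Theory

> *More than meets the eye.*

Dinan, Yaida and Zhang [1] developed a leading-order effective theory of Transformers and read off width scalings for their hyperparameters. Following Ref. [2], they extended these to a family indexed by $s\in[0,1]$. They left the finite-width analysis open, and took from the theory of multilayer perceptrons the estimate that the neglected training effects have order $n^{s-1}$. If that estimate held for every way of widening the network, each strategy with $s<1$ would become a kernel method.

Attention breaks the estimate. A score is a sum of $C$ products divided by $\sqrt C$. That normalization suits the random signs present at initialization, but a gradient update pushes all $C$ products the same way. So there are two scales,
$$
\nu=n^{(s-1)/2},\qquad \gamma=\nu\sqrt C=\sqrt{n^s/H},
$$
with $\nu$ governing the weights and $\gamma$ the scores. We prove that this loss of $\sqrt C$ really occurs. We also prove the harder fact that it occurs only once: it does not compound across blocks, along the backward path, or over training steps. Together these results locate the boundary of the effective theory at $H\asymp n^s$.¹

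We fix notation in §0 and state both bounds in §1. In §2 we develop a calculus of sign flips, which gives the upper bound in §3. The lower bound is proved in §4. Part II draws the consequences.

> ¹ *Earlier work.* The endpoint $s=1$ is understood. Yang et al. [4] proposed $1/C$ attention there. Bordelon, Chaudhry and Pehlevan [5], the closest predecessor, used dynamical mean-field theory to argue that $1/C$ is necessary as $C\to\infty$ under maximal-update output scaling, and derived a limit at fixed $C$. They also observed that small aligned changes of keys and queries can change scores at order one.
>
> At initialization, infinitely many heads give Gaussian outputs [6] and finitely many do not [7]; see also Ref. [8]. Ref. [9] classifies parametrizations with normalized queries and keys by which quantities change at order one. Ref. [10] proves lazy training for a shallow many-head model. Finite bottlenecks are known to permit feature learning in otherwise lazy networks [11]. To our knowledge, the threshold for $0<s<1$, and a training bound uniform in width and head size at arbitrary fixed depth, are new.

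## 0. A Short Course on the Scaled Transformer

The dataset, the sequence length $T$, the list of blocks, the MLP multiplier $M$, the learning rates and the number of steps stay fixed as $n$ grows. Constants may depend on them. We usually suppress sample and block indices. We write $x^h$ for the part of a vector $x$ in head $h$, extended by zero when convenient.

A function is *tame* if it is smooth and it and all its derivatives grow at most polynomially.

### A. Forward Path

We use the vision track of Ref. [1], with a scalar output and unit initialization constants. The stem is $z^{(1)}_t=E\tilde x_t$. Here $\tilde x_t=(x_t/\sqrt{n_{\rm in}},e_t)$, so $E$ collects the patch and positional embeddings. Layer normalization is
$$
\hat z=\rho\,(z-\bar z\mathbf 1),\qquad \rho=\big(|z-\bar z\mathbf 1|^2/n+\epsilon\big)^{-1/2},
$$
where $\bar z$ is the mean entry and $\epsilon>0$ is fixed.

An MLP block adds $X\sigma(W\hat z_t)$ to $z_t$, with $\sigma$ tame and Lipschitz, such as GELU. An attention block forms $q_t=Q\hat z_t$, $k_t=K\hat z_t$, $v_t=V\hat z_t$ and
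$$
S^h_{tt'}=\frac{q^h_t\cdot k^h_{t'}}{\sqrt C},\qquad A^h=\operatorname{softmax}(S^h),\qquad o^h_t=\sum_{t'}A^h_{tt'}v^h_{t'},\tag{1}
$$
and adds $Uo_t$ to $z_t$. The softmax acts on rows and may be causally masked. After the last block,
$$
\phi=\frac1T\sum_t\hat z_t,\qquad f=b+\frac{u\cdot\phi}{\nu n}.\tag{2}
$$

Initially $b=0$. The entries of $E$, $u$, $\sqrt n\,(Q,K,V,U,W)$ and $\sqrt{Mn}\,X$ are independent, with a fixed symmetric law of variance one and finite moments of all orders.

### B. Backward Path

For a forward vector $x$, put $\check x=\partial(u\cdot\phi)/\partial x$. If $\check z_t$ is the backward vector at the output of an attention block, then $\check o_t=U^\top\check z_t$ and
$$
P^h_{tt'}=\frac{\check o^h_t\cdot v^h_{t'}}{\sqrt C},\qquad B^h_{tt'}=A^h_{tt'}\Big(P^h_{tt'}-\sum_rA^h_{tr}P^h_{tr}\Big),\tag{3}
$$
$$
\check q^h_t=\sum_{t'}B^h_{tt'}k^h_{t'},\qquad \check k^h_{t'}=\sum_tB^h_{tt'}q^h_t,\qquad \check v^h_{t'}=\sum_tA^h_{tt'}\check o^h_t.\tag{4}
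$$

### C. Updates

The loss derivatives $\chi_\alpha=\partial\mathcal L/\partial f_\alpha$ are tame functions of the outputs. The loss may change with the step, which allows minibatches. For a bulk matrix $Z\in\{Q,K,V,U,W,X\}$ acting as $y=Zx$, and for the remaining parameters, set
$$
G^Z=\sum_{\alpha,t}\chi_\alpha\check y\,x^\top,\quad G^E=\sum_{\alpha,t}\chi_\alpha\check z^{(1)}\tilde x^\top,\quad G^u=\sum_\alpha\chi_\alpha\phi,\quad G^b=\sum_\alpha\chi_\alpha .
$$
In these variables, the scalings of Ref. [1] read
$$
\begin{aligned}
\Delta Z&=-\eta\Lambda_Z\frac{\nu}{n}\Psi(G^Z),&\Delta E&=-\eta\nu\,\Psi(G^E)\Lambda_E,\\
\Delta u&=-\eta\Lambda_u\nu\,\Psi(G^u),&\Delta b&=-\eta\Lambda_b\Psi(G^b).
\end{aligned}\tag{5}
$$
The constants $\Lambda\ge0$ are fixed, and $\Lambda_E$ is diagonal with entries $\Lambda_{\rm patch}$ and $\Lambda_{\rm PE}$.

For SGD, $\Psi$ is the identity. For Adam, $\Psi$ acts entrywise as the bias-corrected first moment divided by $\sqrt{\text{second moment}+\epsilon_A^2}$, with $\epsilon_A>0$ fixed and no weight decay. This is the smooth form used in Ref. [15]. In both cases $\Psi$ is an odd tame function of an entry's gradient history.

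The two-time tangent kernel is
$$
\Theta_{\alpha\beta}(\tau,\tau')=\sum_\mu\lambda_\mu\,\partial_\mu f_\alpha(\tau)\,\partial_\mu f_\beta(\tau'),
$$
where $\lambda_\mu$ are the SGD learning-rate factors. It is a polynomial in the inner products, divided by $n$, of forward and backward vectors. The head weights contribute $\Lambda_u\,\phi_\alpha(\tau)\cdot\phi_\beta(\tau')/n$.

## 1. The Two Bounds

**Theorem 1 (upper bound).** *Fix $\gamma_0$ and $p<\infty$. For SGD or Adam, the following hold in $L^p$ at every step, uniformly over $n$, $H$ and $s\in[0,1]$ with $\gamma\le\gamma_0$.*

*(a) The outputs are $O(1)$. So is every entry of every $S^h$, every $P^h$, and every forward and backward vector.*

*(b) Each of those entries, and $\Theta(\tau,\tau')$, is within $O(\gamma)$ of its initial value. Each bulk matrix moves by $O(\nu)$ in operator norm.*

*(c) For SGD,*
$$
f_\alpha(\tau+1)=f_\alpha(\tau)-\eta_\tau\sum_\beta\Theta_{\alpha\beta}(0,0)\,\chi_\beta(\tau)+O(\gamma).
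$$

For the converse, write $X\gtrsim a$ if $\lim_{\delta\downarrow0}\limsup_n\mathbb P(X<\delta a)=0$. Write $X\asymp a$ if also $X=O_{\mathbb P}(a)$. Let $\Delta$ denote the change in the first step, and put $\bar\gamma=\min(1,\gamma)$.

**Theorem 2 (lower bound).** *Let the initialization be Gaussian, let $s\in[0,1)$ be fixed, and let $C/\log n\to\infty$. Suppose that $T\ge2$ and that the first block is a bidirectional attention block. Take one SGD step with $\eta>0$ on any single input. Assume that the loss is real-analytic with $\mathcal L'(0)\ne0$, and that $\Lambda_Q+\Lambda_K+\Lambda_{\rm PE}>0$.*

*(a) In any given head of the first block, the change of the scores, after subtracting row means, has norm $\asymp\gamma$.*

*Suppose in addition that $H\to\infty$.*

*(b) The final features satisfy $|\Delta\phi|^2/n\asymp\bar\gamma^2$.*

*(c) If $\gamma\to\infty$, every row of the attention matrix in any given first-block head becomes one-hot, up to $o_{\mathbb P}(1)$.*

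*(d) If $\Lambda_u>0$, then*
$$
|\Theta(1,1)-\Theta(0,0)|+|\Theta(1,0)-\Theta(0,0)|\gtrsim\bar\gamma^2 .
$$

The logistic loss qualifies, as does the squared loss with a nonzero label. The Appendix proves (a) for Adam when $\Lambda_Q>0$.

The two terms in (d) measure the two effects that Ref. [1] neglects. The first is the drift of the kernel. The second, multiplied by $-\chi$, is the $\eta$-derivative of the Taylor remainder $\Delta f+\eta\chi\Theta(0,0)$.

## 2. Statistics of Sign Flips

A direct norm estimate loses $\sqrt C$ at each use of (1) or (3). To avoid this we must show that those sums keep their cancellations after training has correlated their terms. We do so by tracking how each quantity responds to sign flips.²

> ² The scheme of bounding all mixed derivatives by induction along a computation comes from Golikov and Yang [12]. Counting connected components is familiar from large-width diagrammatics [13]. The weight $C^{-1/2}$ per cluster and its use for sums within a head are what we add.

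### A. Signs and Clusters

In each attention block, replace $Q$ by $\operatorname{diag}(\xi)Q$ and $U$ by $U\operatorname{diag}(\zeta)$. Also replace $u$ by $\xi\odot u$. Each replacement uses a fresh, untrained vector of uniform signs. The initial law is unchanged, and training commutes with the replacement because $\Psi$ is odd. It therefore suffices to prove Theorem 1 for the signed network. We call the $\xi$'s *source signs* and the $\zeta$'s *value signs*.

Assign a separate set of $n$ *neurons* to the residual stream, to each query–key space, to each value space, and to each of the $M$ slices of each MLP hidden layer. Divide every set into $H$ heads of size $C$. After cutting $W$ and $X$ into square pieces, each bulk matrix joins two of these sets.

Write an initial matrix entry as $Z_{ij}=n^{-1/2}\varsigma_{ij}a_{ij}$, with $\varsigma_{ij}$ an independent uniform sign. This *edge sign* touches neurons $i$ and $j$. The *neuron signs* $\xi_c$ and $\zeta_c$ touch neuron $c$.

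For a sign $\varsigma$, let $D_\varsigma x=\frac12(x|_{\varsigma=1}-x|_{\varsigma=-1})$, and let $\mathbb E_\varsigma$ average over $\varsigma$. For a finite set $I$ of signs, let $D_I=\prod_{\varsigma\in I}D_\varsigma$.

These differences obey the chain and product rules for the purposes of $L^p$ estimates. Indeed, let $\tilde x$ be the multilinear interpolation of $x$ in the signs of $I$. Then $D_I\psi(x)$ is the average of $\partial_I\psi(\tilde x)$ over $[-1,1]^I$. Each $\partial_{I'}\tilde x$ is a convex combination of values of $D_{I'}x$ with the other signs of $I$ fixed, and fixing one sign multiplies an $L^p$ norm by at most two.

Call two signs adjacent if they touch a common neuron. The connected components of $I$ are its *clusters*. For a set $R$ of neurons, define
$$
\omega_R(I)=n^{-\frac12\#\{\text{edge signs in }I\}}\;C^{-\frac12\#\{\text{clusters of }I\text{ not touching }R\}},
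$$
and write $\omega=\omega_\emptyset$. Two properties follow:
$$
\omega_R(I)\le\omega_{R\cup\{i\}}(I)\le\sqrt C\,\omega_R(I),\qquad \prod_a\omega_R(I_a)\le\omega_R(I).\tag{6}
$$
The leftmost inequality is an equality if $I$ does not touch $i$. The last holds for any partition $(I_a)$ of $I$, because a cluster of $I$ avoiding $R$ contains a cluster of some $I_a$.

A scalar $x$, respectively a vector $(x_i)$, is *$R$-regular* if for all $I$ and $p$
$$
\|D_Ix\|_p\le c_{|I|,p}\,\omega_R(I),\qquad\text{respectively}\qquad\|D_Ix_i\|_p\le c_{|I|,p}\,\omega_{R\cup\{i\}}(I).
$$
The constants must be uniform in $n$, $H$, $s$ and all neuron and head indices. *Regular* means $\emptyset$-regular. Taking $I=\emptyset$ shows that regular quantities have bounded moments. The initial $u$, the initial columns of $E$, and the vectors $\xi$ and $\zeta$ are regular.

**Lemma 1.** *Let $(\varsigma_j)$ be at most $m$ distinct signs, and let $p$ be even. Suppose that $\|D_{I'}Y_j\|_p\le\beta m^{-|I'|/2}$ for all $j$ and all sets $I'$ of at most $p$ of these signs. Then $\|\sum_j\varsigma_jY_j\|_p\le c_p\beta\sqrt m$.*

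*Proof.* Expand the $p$th power. In a given term, let $I'$ consist of the $k$ signs that occur an odd number of times. The term has expectation $\mathbb E[D_{I'}\prod Y_j]$, which is $O(\beta^pm^{-k/2})$ by the product rule and Hölder's inequality. Such a term has at most $(p+k)/2$ distinct indices, so there are $O(m^{(p+k)/2})$ of them. ∎

### B. Ordinary Operations

A *program* is a fixed finite sequence of operations of three kinds:

1. Apply a tame function to scalars, or entrywise to vectors and scalars. A scalar argument may depend on the entry's head.
2. Average a vector over one head or over all its entries.
3. Multiply a vector by an initial bulk matrix or its transpose.

Layer normalization is a program, since $\epsilon>0$.

**Lemma 2.** *A program maps $R$-regular inputs to $R$-regular outputs. If it is run on inputs $a$ and $a'=a+\delta d$, the outputs differ by $\delta$ times the output of another program, which uses the same matrices and has inputs $a,a',d$. Directional derivatives of programs are programs in the same way.*

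*Proof.* For operation 1, use the chain rule, Hölder's inequality and (6).

For operation 2, an entry untouched by $I$ has $D_I$ of size $O(\omega_R(I))$. There are at most $2|I|$ other entries. Each loses at most $\sqrt C$ and has weight at most $1/C$.

For operation 3, consider $D_I\sum_jZ_{ij}y_j$ and put $\beta=\omega_{R\cup\{i\}}(I)$. Split the indices $j$ into three groups.

- Suppose $\varsigma_{ij}\in I$. The term is $n^{-1/2}a_{ij}\mathbb E_{\varsigma_{ij}}D_{I\setminus\varsigma_{ij}}y_j$. The prefactor pays for the removed edge. Every cluster avoiding $R\cup\{i\}$ survives and also avoids $j$. So the term is $O(\beta)$.
- Suppose $I$ touches $j$ but $\varsigma_{ij}\notin I$. By (6), the term is $O(\sqrt{C/n}\,\omega_R(I))=O(\beta)$.
- For the remaining $j$, put $Y_j=a_{ij}D_Iy_j$. Adding to $I$ a set $I'$ of edges from $i$ to such neurons leaves intact every cluster avoiding $R\cup\{i\}$. Hence $\|D_{I'}Y_j\|_p=O(\beta n^{-|I'|/2})$. Lemma 1 with $m=n$ bounds the total contribution by $O(\beta)$.

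The first two groups have at most $2|I|$ members, which proves the first claim.

For the remaining claims, operations 2 and 3 are linear. For operation 1, use
$$
\psi(a')-\psi(a)=\delta\,d\cdot\int_0^1\nabla\psi\big(a+\theta(a'-a)\big)\,d\theta ,
$$
where the integral is tame in $(a,a')$. Setting $a'=a$ in the integral gives the directional derivative. ∎

### C. Sums Within a Head

**Lemma 3.** *Let $y$ be a regular vector, and let $\varsigma$ be a vector of neuron signs on the same neurons. Suppose that*
$$
\|D_ID_{\varsigma_c}y_c\|_p=O\big(C^{-1/2}\omega(I)\big)\quad\text{whenever }I\text{ does not touch }c.\tag{7}
$$
*Then the scalars $C^{-1/2}\sum_{c\in h}\varsigma_cy_c$ are regular.*

*Proof.* Apply $D_I$ to the sum. The vector $\varsigma\odot y$ is regular, so each of the boundedly many terms touched by $I$ is $O(\sqrt C\,\omega(I))$. For the other terms,
$$
D_I(\varsigma_cy_c)=\varsigma_c\,\mathbb E_{\varsigma_c}D_Iy_c+D_{\varsigma_c}D_Iy_c .
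$$
By (7), the last terms sum to $O(\sqrt C\,\omega(I))$.

For the first terms, put $Y_c=\mathbb E_{\varsigma_c}D_Iy_c$. A difference in $\varsigma_c$ kills $Y_c$. A difference in any other untouched $\varsigma_{c'}$ adds a cluster avoiding $c$, and so gains $C^{-1/2}$. Lemma 1 with $m=C$ again gives $O(\sqrt C\,\omega(I))$. ∎

Call a regular quantity $x$ *shielded* from a neuron sign $\varsigma_c$ if $\sqrt C\,D_{\varsigma_c}x$ is $\{c\}$-regular. We use three facts.

- Every regular scalar is shielded from every neuron sign, since $\sqrt C\,\omega(I\cup\{\varsigma_c\})=\omega_{\{c\}}(I)$ for $\varsigma_c\notin I$. A regular quantity that does not depend on a sign is also shielded from it.
- Programs preserve shielding. This is Lemma 2 with $R=\{c\}$, comparing $\varsigma_c=1$ with $\varsigma_c=-1$.
- A vector shielded from all the $\varsigma_c$ satisfies (7).

We may also *freeze* some signs, meaning that we exclude them from the sets $I$. Regular and shielded quantities remain so. The lemmas remain valid as long as the matrices and the summation signs that they use have no frozen entries.

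## 3. Statistics of Training

Suppose that arbitrary values are supplied for all the matrices $A^h$ and $B^h$. The *clamped pass* runs the forward and backward equations with the initial weights, using the supplied values instead of computing them from (1) and (3). The clamped pass is a program. Its *readouts* are
$$
S^h_{tt'}=\frac1{\sqrt C}\sum_{c\in h}\xi_cq_{t,c}k_{t',c},\qquad Y^h=\frac1{\sqrt C}\sum_{i\in h}\xi_iu_i\phi_i,\qquad P^h_{tt'}=\frac1{\sqrt C}\sum_{c\in h}\zeta_c(U^\top\check z_t)_cv_{t',c}.
$$

**Lemma 4.** *If the supplied values are regular scalars, so are the readouts. If two such sets of values differ by $\delta$ times regular scalars, so do their readouts.*

The supplied values may depend on all the weights and signs. We prove the lemma one path at a time.

### A. Forward Readouts

The clamped forward pass does not use the source signs. Its inputs are therefore shielded from them, and so are $q_t\odot k_{t'}$ and $u\odot\phi$. Lemma 3 shows that $S^h$ and $Y^h$ are regular. For differences, apply the same argument to the difference-quotient program of Lemma 2.

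### B. Backward Readouts

Fix an attention block and put $y=(U^\top\check z_t)\odot v_{t'}$. We must verify (7) for this block's value signs. The difficulty is that $\check z_t$ depends on them explicitly, through the block's output $z$.³

Fix a value neuron $c$. Let $y^\pm$ and $z^\pm$ result from replacing the explicit occurrences of $\zeta_c$ by $\pm1$, leaving the supplied values untouched. Then
$$
D_{\zeta_c}y_c=\tfrac12D_{\zeta_c}(y^+_c+y^-_c)+\tfrac12\mathbb E_{\zeta_c}(y^+_c-y^-_c).
$$
The vectors $y^\pm$ are shielded from $\zeta_c$, which handles the first term. For the second, freeze every sign touching $c$. It suffices to show that $\sqrt C\,(y^+_c-y^-_c)$ is then a regular scalar.

After freezing, $v_{t',c}$ and all the $o_{r,c}$ are regular scalars. The rescaled column $g=\sqrt n\,U_{\cdot c}$ is a regular vector that depends on no unfrozen sign. Moreover,
$$
z^+_r-z^-_r=2n^{-1/2}o_{r,c}\,g\qquad\text{for every token }r.\tag{8}
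$$

By (4), the clamped $\check z_t$ is the gradient with respect to $z_t$, at fixed $A$ and $B$, of
$$
\sum_i\xi_iu_i\phi_i+\sum_{\text{later attention blocks}}\ \sum_i\xi_i\sum_{r,r'}B^{h(i)}_{rr'}q_{r,i}k_{r',i},
$$
where $h(i)$ is the head of $i$. This is a finite sum of expressions $\sum_i\xi_im_i$. Each $m$ is computed from $z$ by a program that uses only later matrices and no source signs.

Thus $(U^\top\check z_t)_c$ is a finite sum of expressions $n^{-1/2}\sum_i\xi_i\dot m_i$, where the dot differentiates $z_t$ in the direction $g$. By (8) and Lemma 2, $y^+_c-y^-_c$ is a finite sum of expressions
$$
\frac1n\sum_i\xi_i\tilde m_i=\frac1{\sqrt C}\cdot\frac1H\sum_h\Big(\frac1{\sqrt C}\sum_{i\in h}\xi_i\tilde m_i\Big).\tag{9}
$$
Here $\tilde m$ is computed, using only later matrices, from $z^\pm$, $g$, $o_{r,c}$, $v_{t',c}$, $u$, the later value signs and the supplied values. All these inputs are regular and shielded from the source signs, and no later matrix touches $c$. By Lemma 3, each parenthesis in (9) is regular. This proves (7), so $P^h$ is regular.

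For two sets of supplied values, replace $y$, $y^\pm$ and $\tilde m$ by their difference quotients. By Lemma 2 these are outputs of programs whose inputs have the same regularity and shielding. The decomposition of $D_{\zeta_c}y_c$ and the identity (9) are linear, so the argument applies unchanged. Lemma 4 follows. ∎

> ³ This step is a quantitative form of gradient independence [14]: backward signals are odd in the readout weights. Clamping lets us treat the later query and key matrices as readout weights too.

### C. Proof of Theorem 1

We induct over steps, and within a step over the order of computation. The hypothesis has two parts:

- Every forward and backward vector, and every entry of $S,A,P,B,Y$, is regular and differs from its step-zero value by $\gamma$ times a regular quantity.
- The outputs and loss derivatives are regular.

At step zero, the true pass is the clamped pass at its own values of $A$ and $B$. Each readout uses only values computed before it. So Lemmas 2 and 4 give regularity in order.

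The initial output is $n^{-(1+s)/2}\sum_i\xi_iu_i\phi_i$, and $\phi$ does not depend on these signs. After applying $D_I$, the touched terms contribute $O(\sqrt{C/n}\,\omega(I))$. Lemma 1 bounds the rest by $O(\omega(I))$. So $f(0)$ is regular.

Now consider step $\tau\ge1$. For a regular vector $x$, entry $i$ of $(Z(\tau)-Z(0))x$ is $\nu$ times a finite combination of averages
$$
\frac1n\sum_j\Psi(G^Z_{ij})\,x_j .
$$
For fixed $i$, the earlier backward entries $\check y_i$ are $\{i\}$-regular scalars. By Lemma 2, so is this average. Hence $(Z(\tau)-Z(0))x$ is $\nu$ times a regular vector. The same holds for transposes, and for the changes of $E$ and $u$.

Supply the clamped pass with the true values of $A$ and $B$ computed so far at step $\tau$. By the last paragraph and Lemma 2, each true vector equals its clamped counterpart plus $\nu$ times a regular vector. The next true readout therefore equals the clamped one plus
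$$
\frac{\nu}{\sqrt C}\sum_{c\in h}x_c=\gamma\cdot\frac1C\sum_{c\in h}x_c,\qquad x\text{ regular}.\tag{10}
$$
This is $\gamma$ times a regular scalar. By the hypothesis and Lemmas 2 and 4, the clamped vectors and readouts differ from their step-zero values by $\gamma$ times regular quantities. Since $\nu\le\gamma\le\gamma_0$, and the next $A$ or $B$ is a tame function of readouts, the first part of the hypothesis propagates.

By (2), $f=b+(\gamma H)^{-1}\sum_hY^h$. Thus $f(\tau)-f(0)$ is regular, and so are the new loss derivatives. This closes the induction.

Part (a) and the first claim of (b) follow. The operator-norm bound follows by taking Frobenius norms in (5). For (c), integrate the gradient of $f_\alpha$ along the step. Each intermediate point is an SGD iterate with a smaller last learning rate, so (b) applies to it with the same constants. ∎

## 4. Statistics of the First Step

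We now work under the assumptions of Theorem 2, without the auxiliary signs. The step-zero vectors do not depend on $s$. Theorem 1 with $s=0$ therefore bounds the moments of their entries, and those of $S$, $P$ and $B$. Consequently the bulk matrices move by $O_{\mathbb P}(\nu)$ in operator norm, and the stem moves by $O_{\mathbb P}(\nu\sqrt n)$.

We use the following standard fact [17]. For $b\le a$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+r$ of $\sqrt a$ with probability at least $1-2e^{-r^2/2}$.

Unmarked attention quantities refer to the first block, whose output is $z^{(2)}$. Let $d_t$ be the initial normalization factor of $z^{(1)}_t$, and let $\rho_t$ be that of the final normalization. Then $\rho_t\asymp1$. Define the deterministic limits in probability
$$
F_{tt'}=\lim d_td_{t'}\,\tilde x_t\cdot\tilde x_{t'},\qquad N_{tt'}=\lim d_td_{t'}\,\tilde x_t^\top\Lambda_E\tilde x_{t'} .
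$$
The positional coordinates give $F\succ0$. Also $N\succeq0$, with $N\succ0$ if $\Lambda_{\rm PE}>0$. In a given head, the Gram matrices of the queries, of the keys and of the values, divided by $C$, tend to $F$.

Let $\mathcal W$ be the span of all the initial $v^h_t$. It is independent of $U$ and has dimension at most $TH=o(n)$. With probability tending to one, $U$ is a near-isometry on $\mathcal W$, and $U\mathcal W$ is nearly orthogonal to $\mathbf 1$ and the $z^{(1)}_t$. Therefore
$$
\Big|\beta_0\mathbf 1+\sum_t\beta_tz^{(1)}_t+Ux\Big|\ge\tfrac12\max\Big(|x|,\ \sqrt{n\textstyle\sum_t\beta_t^2}\Big)\qquad(x\in\mathcal W).
$$
Replace $x$ by $x+\sum_t\beta_to'_t$. For all $x,o'_t\in\mathcal W$ with $|o'_t|=O(\sqrt n)$, we obtain
$$
\operatorname{dist}\Big(Ux,\ \operatorname{span}\{\mathbf 1,\ z^{(1)}_t+Uo'_t\}\Big)\ge c|x|,\tag{11}
$$
with a constant $c>0$.

### A. The Backward Signal Reaches Each Head

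Fix a head and omit its index on $S,A,P,B$. Put $a_{t'}=C^{-1/2}Uv^h_{t'}$ and $J_t=\partial\phi/\partial z^{(2)}_t$. Then
$$
P_{tt'}=u\cdot J_ta_{t'} .
$$
Given all weights except $u$, the pair $(P,f(0))$ is centered Gaussian. Call its covariance $\Sigma$.

Propagate the tangent $a_{t'}$ through the later blocks. Its norm stays $O_{\mathbb P}(1)$. The only step not covered by operator norms is the variation of an attention matrix. There the block's $Q,K,V$ are independent of the incoming tangent $\dot{\hat z}$, so the conditional expectation of $|\dot S^h|^2|v^h|^2$ is $O(C|\dot{\hat z}|^2/n)$. Summing over heads gives the claim. In particular, $\Sigma$ is tight.

Fix $\pi\in\mathbb R^T$. By (11), with probability tending to one there is a vector $w$ of bounded norm, determined by the stem and first block, such that
$$
w\perp\mathbf 1,\qquad w\perp z^{(2)}_t,\qquad w\cdot a_{t'}=T\pi_{t'}\qquad\text{for all }t,t'.
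$$
Each later output matrix, $U$ or $X$, is independent of $w$ and of the vector and tangent on which it acts. Hence the inner product of $w$ with a later branch is $O_{\mathbb P}(1)$, and with that branch's tangent it is $O_{\mathbb P}(n^{-1/2})$. The derivative of layer normalization is $\rho(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n-\hat z\hat z^\top/n)$. It follows that
$$
w\cdot J_ta_{t'}=\rho_t\pi_{t'}+o_{\mathbb P}(1),\qquad w\cdot\phi=O_{\mathbb P}(1).
$$
So the conditional covariance of $(P,f(0))$ with $u\cdot w$ is $(\rho\pi^\top,0)+o_{\mathbb P}(1)$.

It suffices to prove Theorem 2 along subsequences on which $\gamma$ converges in $[0,\infty]$ and $(S,\rho,\Sigma,P,f(0))$ converges in law. By the Cauchy–Schwarz inequality, the limit has the following property:

$(\ast)$ *Given $(S,\rho,\Sigma)$, the pair $(P,f(0))$ is centered Gaussian, and its support contains $(\rho\pi^\top,0)$ for every $\pi$.*

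Let $\mathcal A$ be the derivative of the softmax at $S$. It is self-adjoint, and $B=\mathcal AP$. Since $\mathcal A(\rho\pi^\top)\ne0$ for nonconstant $\pi$, the limiting $B$ is nonzero almost surely. So is $\chi=\mathcal L'(f(0))$, by analyticity and $\mathcal L'(0)\ne0$.

### B. The Scores Move

In this subsection $Q,K,q,k$ refer to the fixed head. Let $\Pi$ project onto the span of $\mathbf 1$ and the normalized stem vectors $\hat z_t$. Put $\tilde Q=Q(\mathrm{Id}-\Pi)$ and $\tilde K=K(\mathrm{Id}-\Pi)$.

Given the stem, these two Gaussian matrices are independent of $Q\Pi$, $K\Pi$ and all other weights. They affect neither the forward pass nor $\check q,\check k,\check v$. Therefore
$$
\check z^{(1)}_t=y_t+g_t,\qquad g_t=d_t\big(\tilde Q^\top\check q_t+\tilde K^\top\check k_t\big),
$$
where $y_t$ does not involve $\tilde Q,\tilde K$, and $|g_t|=O_{\mathbb P}(\sqrt C)$.

Write $\Delta z^{(1)}_t=\Delta^0_t+\Delta^1_t$, where $\Delta^0_t$ is the update that $y$ alone would produce. Since the first-step $\Psi$ is Lipschitz, $|\Delta^1_t|=O_{\mathbb P}(\gamma)$. Let $d'_t=d_t+O_{\mathbb P}(\nu)$ be the new normalization factor. Then, exactly,
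$$
\Delta q_t=\Delta Q\,\hat z_t+d'_t\tilde Q\Delta^1_t+\Big[\Delta Q\,\Delta\hat z_t+d'_t\tilde Q\Delta^0_t+Q\Pi\,\Delta\hat z_t\Big].
$$

The quantities $\|\Delta Q\|_F$, $\|Q\Pi\|_F$ and $|k_{t'}^\top Q\Pi|$ are all $O_{\mathbb P}(\sqrt{C/n})$. The vector $\tilde Q\Delta^0_t$ is conditionally Gaussian, with independent entries of size $O_{\mathbb P}(\nu)$. So all five terms have norm $O_{\mathbb P}(\gamma)$, and the bracket contributes only $O_{\mathbb P}(\gamma\nu+\nu)=o_{\mathbb P}(\gamma)$ to a score.

The same holds for the keys, and $\Delta q\cdot\Delta k/\sqrt C=O_{\mathbb P}(\gamma\nu)$. Thus
$$
\Delta S_{tt'}=\frac{k_{t'}\cdot\big(\Delta Q\,\hat z_t+d_t\tilde Q\Delta^1_t\big)+q_t\cdot\big(\Delta K\,\hat z_{t'}+d_{t'}\tilde K\Delta^1_{t'}\big)}{\sqrt C}+o_{\mathbb P}(\gamma).\tag{12}
$$

For SGD, $\Delta^1_t=-\eta\chi\nu\sum_r(\tilde x_t^\top\Lambda_E\tilde x_r)g_r$. Conditional means and variances give
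$$
k\cdot\tilde Q\tilde Q^\top\check q=k\cdot\check q+o_{\mathbb P}(C),\qquad k\cdot\tilde Q\tilde K^\top\check k=o_{\mathbb P}(C),
$$
and likewise with queries and keys exchanged. Substituting (4) and (5) into (12), we get
$$
\Delta S=-\eta\chi\gamma\,\mathcal KB+o_{\mathbb P}(\gamma),\qquad \mathcal KB=(\Lambda_Q+\Lambda_K)FBF+NBF+FBN.\tag{13}
$$

The operator $\mathcal K$ is self-adjoint and positive definite. Hence $|\langle B,\Delta S\rangle|\gtrsim\gamma$, while $\Delta S=O_{\mathbb P}(\gamma)$. The rows of $B$ sum to zero, so subtracting row means from $\Delta S$ does not change this inner product. This proves (a).

### C. The Attention Moves

From now on $H\to\infty$. We prove (c), together with
$$
|\rho^\top\Delta A|\gtrsim\bar\gamma.\tag{14}
$$

Suppose first that $\gamma$ has a finite limit, which we again call $\gamma$. Fix a nonconstant $\pi$. By (13), $\gamma^{-1}\rho^\top\Delta A\,\pi$ converges in law to
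$$
\Big\langle\rho\pi^\top,\ \frac{\operatorname{softmax}\big(S-\eta\gamma\mathcal L'(f(0))\,\mathcal K\mathcal AP\big)-\operatorname{softmax}(S)}{\gamma}\Big\rangle ,
$$
read as a derivative if $\gamma=0$. This is analytic in $(P,f(0))$. Its derivative at the origin along $(\rho\pi^\top,0)$ is
$$
-\eta\mathcal L'(0)\big\langle\mathcal A(\rho\pi^\top),\ \mathcal K\mathcal A(\rho\pi^\top)\big\rangle\ne0 .
$$
By $(\ast)$, it is a nonzero analytic function on the Gaussian support. It is therefore nonzero almost surely, which gives (14).

Now suppose $\gamma\to\infty$. Given the stem, the heads' initial scores are i.i.d., with a law tending to $\mathcal N(0,F\otimes F)$. The vector $\rho$ is invariant under permutations of heads. Averaging a test function of $S^h$ over heads then shows that the limiting $S$ is independent of $\rho$. It also has a density.

Fix $t$ and $t'\ne t''$, and put $\Gamma=\mathcal K\big(e_t(e_{t'}-e_{t''})^\top\big)$. Then
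$$
(\mathcal KB)_{tt'}-(\mathcal KB)_{tt''}=\langle\Gamma,\mathcal AP\rangle .
$$
Row $t$ of $\Gamma$ is nonconstant, because $\mathcal K\succ0$. Take $\pi$ to be that row. Viewing each row $A_r$ as a probability vector,
$$
\langle\Gamma,\mathcal A(\rho\pi^\top)\rangle=\sum_r\rho_r\operatorname{Cov}_{A_r}(\Gamma_r,\pi).
$$
This is analytic in $S$. It is positive when row $t$ is fixed and the other rows of $A$ are close enough to one-hot. So it is nonzero almost surely, and $(\ast)$ shows that no row of the limiting $\mathcal KB$ has a tie. Equation (13) now gives (c).

Up to $o_{\mathbb P}(1)$, the vector $\rho^\top A(1)$ then lies in a finite set determined by $\rho$. Given $\rho$, the limiting law of $\rho^\top A(0)$ has no atoms. This gives (14) in the second case too.

### D. The Features Move

It remains to rule out cancellation by later blocks. Write $x[A]$ for a forward vector of the clamped pass, with row-stochastic attention matrices $A$ supplied in all blocks.

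With probability tending to one, operator-norm bounds show that these vectors have norm $O(\sqrt n)$ and are $O(\sqrt n)$-Lipschitz in the maximum norm of $A$. The same bounds show that the true step-one vectors are within $O_{\mathbb P}(\nu\sqrt n)=o_{\mathbb P}(\bar\gamma\sqrt n)$ of $x[A(1)]$. So we may use clamped vectors throughout.

Their changes have norm $O_{\mathbb P}(\bar\gamma\sqrt n)$, and $\Delta\rho_t=O_{\mathbb P}(\bar\gamma)$. This follows from Theorem 1 if $\gamma\le1$, and from boundedness otherwise. It proves the upper bound in (b).

Let $\Pi'$ project onto the span of $\mathbf 1$, the $z^{(1)}_t$ and $U\mathcal W$. This space has dimension $O(H)$. Write a later branch as $Om[A]$, where $O$ is its output matrix. The matrix $O$ is independent of $\Pi'$ and of the function $m[\cdot]$.

The supplied matrices have a $1/n$-net of size $n^{O(H)}$. Gaussian tail bounds and a union bound over pairs of net points give, with probability tending to one and uniformly in $A,A'$,
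$$
|\Pi'Om[A]|=o(\sqrt n),
$$
$$
\big|\Pi'O(m[A']-m[A])\big|\le O\Big(\sqrt{\tfrac{\log n}{C}}\Big)\big|m[A']-m[A]\big|+O(n^{-1/2}).
$$
So the later branches drop out of the projected change. For some scalar $\beta_0$,
$$
T\,\Pi'\Delta\phi=U\sum_t\rho_t\Delta o_t+\sum_t\Delta\rho_t\big(z^{(1)}_t+Uo_t[A(1)]\big)+\beta_0\mathbf 1+o_{\mathbb P}(\bar\gamma\sqrt n).
$$
By (11),
$$
T|\Delta\phi|\ge c\Big|\sum_t\rho_t\Delta o_t\Big|-o_{\mathbb P}(\bar\gamma\sqrt n).
$$

Finally,
$$
\Big|\sum_t\rho_t\Delta o_t\Big|^2=\sum_h\Big|\sum_{t'}(\rho^\top\Delta A^h)_{t'}\,v^h_{t'}\Big|^2 .
$$
The summands are identically distributed, and each is $\gtrsim C\bar\gamma^2$ by (14) and $F\succ0$. Markov's inequality, applied to the fraction of small summands, shows that the sum is $\gtrsim n\bar\gamma^2$. This proves (b).

Part (d) follows, because
$$
\Theta(1,1)-2\Theta(1,0)+\Theta(0,0)=\sum_\mu\lambda_\mu(\Delta\partial_\mu f)^2\ge\Lambda_u|\Delta\phi|^2/n.\qquad∎
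$$

# II. Consequences

## 1. Comparison of Scaling Strategies

Under the assumptions of Theorem 2, with $H\to\infty$, there are three regimes for SGD.

| Head count | Attention scores | Final features | Frozen kernel |
|---|---|---|---|
| $H\gg n^s$ | frozen | frozen | valid |
| $H\asymp n^s$ | bounded, and move at order one in the first block | move at order one | invalid |
| $H\ll n^s$ | diverge in the first block | move at order one | invalid |

The last column assumes $\Lambda_u>0$. Freezing $Q$ and $K$ does not shift the boundary, since training the positional embeddings alone already makes $\mathcal K$ positive definite.

The middle row supplies an example at every fixed depth and every $0<s<1$. For instance, take $s=1/2$ and $H=C=\sqrt n$. The head size diverges, the attention keeps its $1/\sqrt C$ normalization, training is stable, and the final features change at order one. Yet every bulk matrix moves by only $O(n^{-1/4})$ in operator norm.

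For multilayer perceptrons, the strategy $s=1/2$ is lazy [2, 3], and feature learning is associated with order-one spectral updates [16]. The example shows that neither statement carries over to Transformers with growing heads. It also shows that the need for $1/C$ attention found in Ref. [5] depends on maximal-update output scaling.⁴

> ⁴ The Vision Transformers of Ref. [1] have $n=768$ and $H=12$. Their neural-tangent, hybrid and maximal-update runs thus have $\gamma^2\approx0.08$, $2.3$ and $64$. The hybrid run, nearest the threshold, performed best, and the maximal-update run performed worst. This is only suggestive. Those runs use weight decay, tuned learning rates and long training, which our theorems do not address.

## 2. A Square-Root Barrier

The leading-order theory treats the scores as Gaussian and as frozen. These two approximations pull the head count in opposite directions.

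Under Gaussian initialization and given the stem, a first-block score is a normalized sum of $C$ independent products of two centered Gaussians. Its excess kurtosis is exactly $6/C$. In the setting of Theorem 2(a), the squared displacement of the scores after one step has order $\gamma^2$. Since
$$
\frac1C\cdot\gamma^2=n^{s-1},
$$
one of the two errors has order at least $n^{(s-1)/2}$, however the width is divided into heads. This is the square root of the anticipated accuracy. The two errors balance at $H\asymp n^{(1+s)/2}$. Keeping $C$ bounded restores $\gamma^2\asymp n^{s-1}$, but then the scores remain non-Gaussian.

## 3. What Remains

The rates for first-block scores and final features are sharp, and so is the threshold. For the kernel corrections in Theorem 2(d), our bounds leave a gap between $\gamma^2$ and $\gamma$ when $\gamma$ is small. We expect $\gamma^2$ but have not proved it. On the critical line we prove stability and feature learning without identifying a limiting equation. Growing depth or training time, nonsmooth activations, tied embeddings and weight decay are not covered.

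# Appendix. The First Step of Adam

We prove Theorem 2(a) for Adam, assuming $\Lambda_Q>0$. In the first step, $\Psi(G)=G/\sqrt{G^2+\epsilon_A^2}$, which is increasing and Lipschitz. Hence §4.A and the derivation of (12) apply, and $\Delta S=O_{\mathbb P}(\gamma)$.

Pair (12) with $\chi B$. With the matrices restricted to the chosen head,
$$
\chi\langle B,\Delta S\rangle=\frac1{\sqrt C}\Big(\langle G^Q,\Delta Q\rangle+\langle G^K,\Delta K\rangle+\chi\sum_tg_t\cdot\Delta^1_t\Big)+o_{\mathbb P}(\gamma).
$$
The second term is nonpositive. So is the third. Indeed, if $G^0$ is the stem gradient formed from $y$ alone, that term equals
$$
-\eta\nu\big\langle G^E-G^0,\ \big(\Psi(G^E)-\Psi(G^0)\big)\Lambda_E\big\rangle\le0 .
$$

The first term contributes $-\eta\Lambda_Q\gamma\,\overline{G\Psi(G)}$, where the bar averages over the $Cn$ entries of $G=G^Q$. We have $\overline{G^2}=\chi^2\langle B,FBF\rangle+o_{\mathbb P}(1)\gtrsim1$, and the step-zero moment bounds give $\overline{|G|^3}=O_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality,
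$$
\overline{G\Psi(G)}\ \ge\ \frac{\big(\overline{G^2}\big)^2}{\overline{G^2\sqrt{G^2+\epsilon_A^2}}}\ \gtrsim\ 1 .
$$
Thus $|\langle B,\Delta S\rangle|\gtrsim\gamma$, and the claim follows as in §4.B. ∎
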